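\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\DP}{\Delta_{\mathrm{DP}}}
\DeclareMathOperator{\sign}{sign}

\title{Optimal Fair Aggregation of Crowdsourced Labels\\ using a Weighted Median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A consensus built from crowdsourced votes can treat two groups unequally, which raises the question of the most accurate consensus with demographic parity gap at most $\epsilon$. \citet{singer} answer it for arbitrary inputs, discrete ones included, by a min-max argument and subdifferential calculus. We give a short elementary proof of their theorem. After reversing the labels of one group and adding a single point of mass $\epsilon$, fairness says that a function with values in $[-1,1]$ has integral zero. The best such function is the sign of a score minus its median. The threshold, the randomization on ties and the value of the optimal gap follow together, whether or not the constraint binds and whichever group is favored. We also give short proofs of their multi-class theorem and of their consistency theorem for Majority Vote and the Bayesian Vote.
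\end{abstract}

\section{Introduction}

Many datasets are labeled by asking several annotators about each item and merging their answers. When the answers depend on a sensitive feature, the merged label may do so too. Demographic parity measures this effect by comparing the rates of positive labels in two groups.

\citet{singer} show that a large, sufficiently skilled crowd reproduces the parity gap of the ground-truth. Adding annotators therefore does not make the consensus fair, and the constraint has to be imposed. Their main result (their Theorem~4.1) describes the most accurate rule under this constraint. It thresholds the posterior at a level obtained by minimizing a convex function $\cM$, and it breaks ties with one coin per group. Ties matter here, because a vector of votes takes finitely many values.

The substance of the theorem is that, at a minimizer of $\cM$, the coins can be chosen to give exactly the required gap. We show that this is the familiar fact that a measure can be cut into two equal halves at a median, provided that the atom at the median may be split.

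\paragraph{Contributions.}
The theorems below are those of \citet{singer}, with some explicit formulas added. The proofs rely on no result from that paper or from the other works cited.
\begin{itemize}
\item \emph{Main theorem:} We prove Theorem~\ref{thm:main} from a change of variables, the definition of a median, and the inequality $xu\le|x|$ for $|u|\le1$. The whole proof is Appendix~\ref{app:main}, which is independent of the other appendices. It also gives the parameters of the optimal rule in closed form.
\item \emph{Companion theorems:} For fairness consistency (Theorem~\ref{thm:cons}), the AM--GM inequality replaces an equicontinuity argument. For the multi-class rule (Theorem~\ref{thm:multi}), one directional derivative suffices.
\end{itemize}

\subsection{Related work}

\paragraph{Crowdsourcing.}
Exponential error bounds for weighted votes are well known \citep{liyu,gao}. Section~\ref{sec:analysis} uses the same exponential moment method, and its AM--GM step goes back to \citet{hoeffding}. Our only observation there is that this step settles the consistency theorem.

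\paragraph{Fairness.}
Threshold rules for approximate parity appear in \citet{menon}, and multi-class versions in \citet{denis} and \citet{xian}. The proof of \citet{singer} follows \citet{denis}. Over six lemmas and propositions, it forms a Lagrangian with two multipliers, reduces the dual to one variable, and exchanges a subdifferential with an expectation.

The closest elementary argument is that of \citet{zeng22}, developed in \citet{zeng24a,zeng24b}. They had already obtained the binary randomized threshold rule, with no continuity assumption, from the generalized Neyman--Pearson lemma. They distinguish whether the constraint binds and in which direction, invert a monotone disparity function, and solve for the coins at its jumps. Their disparity functions are affine images of the distribution function of our score, so their threshold is implicitly a quantile. Our optimality inequality is likewise of Neyman--Pearson type. What we remove is the division into regimes and the separate treatment of the two coins. In addition, that route needs a further argument to connect the threshold with the minimizers of $\cM$, whereas for us $\cM$ is the function that defines the median.

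The individual ingredients have precedents. When the group is observed, the bias score of \citet{chen} is the negative reciprocal of our score. For exact parity, \citet{gaucher} write the dual as an expected absolute value. The duality between medians and bounded functions of mean zero is classical \citep{gj}. Writing an $\ell_1$ penalty as an extra observation is a standard device in median regression \citep{wang}. We have not seen them combined to solve the $\epsilon$-fair problem.

\section{Problem Setting}\label{sec:setting}

An item has a label $Y\in\{0,1\}$, features $X$ and a sensitive feature $A\in\{0,1\}$. It receives votes $\tilde Y_1,\dots,\tilde Y_R\in\{0,1\}$. We put $W=(\tilde Y_{1:R},X)$. Outside Section~\ref{sec:analysis} and its proofs, $W$ may be any random element of a measurable space $\mathcal W$. Write
\[
\pi_a=\PP(A=a)>0,\qquad s_a=2a-1,\qquad P_k^*(w,a)=\PP(Y=k\mid W=w,A=a),
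\]
and let $\E_a$ be expectation given $A=a$. Inside expectations, functions of $(w,a)$ are evaluated at $(W,A)$. We use $\sign(0)=0$ and $x_+=\max(x,0)$.

A \emph{rule} is a measurable map $\phi:\mathcal W\times\{0,1\}\to[0,1]$. Given $(W,A)$, its prediction $\hat Y^\phi$ is Bernoulli with parameter $\phi(W,A)$, independently of $Y$. Its risk is $\cR(\phi)=\PP(\hat Y^\phi\ne Y)$.

\begin{definition}[Parity gap and $\epsilon$-fairness]
The gap of a binary variable $T$ is $\DP(T)=|\E_1T-\E_0T|$. The signed gap of a rule is $D(\phi)=\E_1\phi-\E_0\phi$. For $\epsilon\ge0$, the rule is \emph{$\epsilon$-fair} if $\DP(\hat Y^\phi)=|D(\phi)|\le\epsilon$.
\end{definition}

\section{Theoretical Analysis}\label{sec:analysis}

We begin with aggregation in the absence of a constraint. This section uses the one-coin model: given $(Y,X,A)$, the votes are independent, and vote $r$ is correct with probability $p_r=p_r(X,A)$. Majority Vote and the Bayesian Vote are
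\[
\phi^{\mathrm{MV}}=\ind\Big\{\sum_{r\le R}\tilde Y_r\ge R/2\Big\},
\qquad
\phi^\star=\ind\{P_1^*\ge1/2\}.
\]
Put $\delta_r=2p_r-1$ and $\bar\delta_R=\frac1R\sum_{r\le R}\delta_r$. The quantities denoted $e^{-RK_\phi}$ by \citet{singer} are
\[
B_R(\phi^{\mathrm{MV}})=\inf_{0<t\le1}\prod_{r\le R}\Big(p_rt+\frac{1-p_r}{t}\Big),
\qquad
B_R(\phi^\star)=\prod_{r\le R}2\sqrt{p_r(1-p_r)}.
\]

\begin{proposition}\label{prop:bound}
For $\phi\in\{\phi^{\mathrm{MV}},\phi^\star\}$ and $R\ge1$,
\begin{equation}\label{eq:gapbound}
|\DP(\hat Y^\phi)-\DP(Y)|\le \E_0B_R(\phi)+\E_1B_R(\phi).
\end{equation}
Moreover,
\begin{equation}\label{eq:exp}
B_R(\phi^{\mathrm{MV}})\le e^{-R(\bar\delta_R)_+^2/2},
\qquad
B_R(\phi^\star)\le e^{-\sum_{r\le R}\delta_r^2/2}.
\end{equation}
\end{proposition}

Fix $\gamma,\gamma'\in(0,1/2)$ and $C\ge0$. Among the first $R$ annotators, let $g_{1,R}$ count those with $p_r\ge1/2+\gamma$ a.s., and let $g_{2,R}$ count those with $C\le p_r\le1/2-\gamma'$ a.s.

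\begin{theorem}[Theorem 3.4 of Singer et al.]\label{thm:cons}
As $R\to\infty$, we have $\DP(\hat Y^\phi)\to\DP(Y)$ for Majority Vote if
\begin{equation}\label{eq:condMV}
\liminf_{R\to\infty}\frac{(1+2\gamma)g_{1,R}+2Cg_{2,R}}{R}>1,
\end{equation}
and for the Bayesian Vote if $\sum_{r\ge1}(p_r-1/2)^2=\infty$ a.s.
\end{theorem}

\paragraph{Interpretation.}
The fraction in \eqref{eq:condMV} is a lower bound on twice the average skill. The condition thus keeps the average annotator better than chance, which is all that \eqref{eq:exp} needs. Both proofs are in Appendix~\ref{app:cons}.

\section{Post-Processing by a Weighted Median}\label{sec:post}

We now turn to the constrained problem
\begin{equation}\label{eq:problem}
\text{minimize }\cR(\phi)\text{ over all $\epsilon$-fair rules }\phi.
\end{equation}
For $\beta\in\R$ and $\omega=(\omega_0,\omega_1)\in[0,1]^2$, define
\[
\phi_{\beta,\omega}(w,a)=
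\begin{cases}
1,&\text{if }P_1^*(w,a)>\frac{\pi_a+s_a\beta}{2\pi_a},\\[3pt]
0,&\text{if }P_1^*(w,a)<\frac{\pi_a+s_a\beta}{2\pi_a},\\[3pt]
\omega_a,&\text{if }P_1^*(w,a)=\frac{\pi_a+s_a\beta}{2\pi_a},
\end{cases}
\]
and
\[
\cM(\beta)=\sum_{a=0}^1\E_a\Big[\max_{k\in\{0,1\}}\Big(\pi_aP_k^*-\frac\beta2s_as_k\Big)\Big]+\epsilon|\beta|.
\]
The target values for the signed gap are $I(\beta)=\{\epsilon\sign(\beta)\}$ for $\beta\ne0$, and $I(0)=[-\epsilon,\epsilon]$.

\begin{theorem}[Theorem 4.1 of Singer et al.]\label{thm:main}
For every law of $(W,A,Y)$ and every $\epsilon\ge0$, the function $\cM$ attains its minimum. Let $\beta^*$ be any minimizer. Then:
\begin{enumerate}
\item[(i)] There is $\omega\in[0,1]^2$ such that
\begin{equation}\label{eq:target}
D(\phi_{\beta^*,\omega})\in I(\beta^*).
\end{equation}
\item[(ii)] For every such $\omega$, the rule $\phi_{\beta^*,\omega}$ solves \eqref{eq:problem}, with risk $1-\cM(\beta^*)$.
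\item[(iii)] Exactly one such $\omega$ has minimal norm $|\omega_0|+|\omega_1|$. When $\beta^*=0$, this remains true if the signed gap is fixed at any attainable value $\xi\epsilon$ with $\xi\in[-1,1]$.
\end{enumerate}
\end{theorem}

The proof rests on one measure and one score. Add a point $\circ$ to $\mathcal W\times\{0,1\}$, and define $\mu$ and $Z$ on the enlarged space by
\begin{equation}\label{eq:muZ}
\begin{gathered}
\int f\,d\mu=\tfrac12\E_0f+\tfrac12\E_1f+\epsilon f(\circ),\\
Z(w,a)=s_a\pi_a\big(2P_1^*(w,a)-1\big),\qquad Z(\circ)=0.
\end{gathered}
\end{equation}
In the variable $u=s_a(2\phi-1)$, with $u(\circ)$ as a slack variable, problem \eqref{eq:problem} becomes
\[
\text{maximize }\int Zu\,d\mu\quad\text{subject to }|u|\le1,\ \int u\,d\mu=0.
\]
One takes $u=1$ on the upper half of the scores and $u=-1$ on the lower half. Appendix~\ref{app:main} carries this out, and shows that the minimizers of $\cM$ are exactly the medians of $Z$ under $\mu$.

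Uniqueness concerns the coins of minimal norm, since \eqref{eq:problem} can have many solutions. For example, let $W$ be constant, $Y=A$, $\pi_0=\pi_1$ and $\epsilon<1$. Then $\cR=(1-D)/2$, so every rule with $D=\epsilon$ is optimal.

\paragraph{Implementation.}
Let $q_a=\PP(Z=\beta^*\mid A=a)$, let $d=D(\phi_{\beta^*,(0,0)})$, and let $e$ be the point of $I(\beta^*)$ nearest to $d$. The proof shows that the coins in (iii) are
\begin{equation}\label{eq:omega}
\omega_a^*=\frac{\big(s_a(e-d)\big)_+}{q_a},\qquad\text{with }0/0=0.
\end{equation}
Suppose we have $N_a\ge1$ items in group $a$ and an estimate of the posterior. Compute their scores with $\pi_a=N_a/(N_0+N_1)$, give each score of group $a$ weight $1/(2N_a)$, and append the score $0$ with weight $\epsilon$. One sort gives a weighted median $\beta^*$, and \eqref{eq:omega} gives the coins. By Theorem~\ref{thm:main}, applied to the empirical law of $(W,A)$ with the estimated posterior, this solves the plug-in problem exactly. The smoothing, numerical minimization and grid search in the FairCrowd algorithm of \citet{singer} are not needed for that problem.

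\paragraph{Multiclass case.}
With $K$ classes there are $K$ constraints, and a single median no longer determines the rule. The statement is in Appendix~\ref{app:multistatement} and a separate short proof is in Appendix~\ref{app:multi}.

\section{Conclusion}

For binary labels and two groups, the optimal $\epsilon$-fair rule splits a signed score at its median, and the tolerance acts as one more observation, of weight $\epsilon$, at zero. Discrete inputs require only that the atom at the median be divided between the two sides.

\section*{Impact Statement}

This work simplifies the analysis of an existing method. The procedure of Section~\ref{sec:post} controls the expected gap on the items supplied to it. It gives no guarantee for other notions of fairness.

\appendix

\section{The multi-class rule}\label{app:multistatement}

Let $Y\in\{1,\dots,K\}$. A rule now returns a probability vector $(\phi_k)_{k\le K}$, from which the prediction is drawn. Its signed gap $D(\phi)=\E_1\phi-\E_0\phi$ lies in $\R^K$, and the rule is $\epsilon$-fair if $\|D(\phi)\|_\infty\le\epsilon$. For $\beta\in\R^K$, put $I(\beta)=\prod_kI(\beta_k)$ and
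\[
h_k^\beta(w,a)=\pi_aP_k^*(w,a)-s_a\beta_k,
\qquad
\cM(\beta)=\sum_{a=0}^1\E_a\max_kh_k^\beta+\epsilon\|\beta\|_1.
\]

\begin{theorem}[Theorem A.1 of Singer et al.]\label{thm:multi}
The function $\cM$ attains its minimum. Let $\beta^*$ be any minimizer, and let $J(w,a)$ be the set of $k$ maximizing $h_k^{\beta^*}(w,a)$. For each $a$ and each nonempty $J\subseteq\{1,\dots,K\}$, one can choose a probability vector $\omega_a^J$ supported on $J$ so that the rule $\phi_\omega(w,a)=\omega_a^{J(w,a)}$ satisfies $D(\phi_\omega)\in I(\beta^*)$. Every such rule solves \eqref{eq:problem}.
\end{theorem}

\section{Proofs for fairness consistency}\label{app:cons}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
Condition on $(X,A)$. Let $V_r=1$ if vote $r$ is correct and $V_r=-1$ otherwise. These variables are independent, and $V_r=1$ with probability $p_r$. For $t_1,\dots,t_R>0$, the vote with weights $-\ln t_r$ can be wrong only if $\prod_rt_r^{V_r}\ge1$. By Markov's inequality, this event has probability at most
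\[
\prod_{r\le R}\Big(p_rt_r+\frac{1-p_r}{t_r}\Big).
\]
Taking all $t_r$ equal to $t\le1$ bounds the conditional error of Majority Vote by $B_R(\phi^{\mathrm{MV}})$. The Bayesian Vote does at least as well as every weighted vote, so for it we may optimize each $t_r$ separately. This gives the bound $B_R(\phi^\star)$, because
\begin{equation}\label{eq:inf}
\inf_{t>0}\Big(pt+\frac{1-p}{t}\Big)=2\sqrt{p(1-p)}=\sqrt{1-(2p-1)^2}\le e^{-(2p-1)^2/2}.
\end{equation}
Now \eqref{eq:gapbound} follows from $|\DP(\hat Y^\phi)-\DP(Y)|\le\sum_a\E_a|\hat Y^\phi-Y|$.

The second bound in \eqref{eq:exp} follows from \eqref{eq:inf}. For the first, let $\bar p=\frac1R\sum_{r\le R}p_r$. By the AM--GM inequality,
\[
B_R(\phi^{\mathrm{MV}})\le\inf_{0<t\le1}\Big(\bar pt+\frac{1-\bar p}{t}\Big)^R.
\]
If $\bar p\ge1/2$, the restriction to $t\le1$ does not change the infimum, and \eqref{eq:inf} applies. Otherwise take $t=1$.
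\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Almost surely, $2\sum_{r\le R}p_r\ge(1+2\gamma)g_{1,R}+2Cg_{2,R}$ for all $R$. Hence \eqref{eq:condMV} gives $\liminf_R\bar\delta_R>0$ a.s. For either rule, its hypothesis and \eqref{eq:exp} therefore give $B_R(\phi)\to0$ a.s. Since $B_R(\phi)\le1$, dominated convergence in \eqref{eq:gapbound} finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\mu$ and $Z$ be as in \eqref{eq:muZ}.

\paragraph{Change of variables.}
A measurable function $u$ on the enlarged space, with values in $[-1,1]$, amounts to a rule $\phi(w,a)=(1+s_au(w,a))/2$ together with a number $u(\circ)\in[-1,1]$. We have
\begin{align}
\int u\,d\mu&=D(\phi)+\epsilon u(\circ),\label{eq:id1}\\
\int Zu\,d\mu&=\tfrac12\E\big[(2Y-1)(2\hat Y^\phi-1)\big]=\tfrac12-\cR(\phi),\label{eq:id2}\\
\int|Z-\beta|\,d\mu&=\cM(\beta)-\tfrac12.\label{eq:id3}
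\end{align}
The first two follow by substituting $u=s_a(2\phi-1)$. For the third, the two terms under the maximum in $\cM$ have sum $\pi_a$ and difference
\begin{equation}\label{eq:diff}
2\pi_aP_1^*-\pi_a-s_a\beta=s_a(Z-\beta),
\end{equation}
so their maximum is $(\pi_a+|Z-\beta|)/2$. The point $\circ$ contributes $\epsilon|\beta|$.

Call $u$ \emph{balanced} if $\int u\,d\mu=0$. By \eqref{eq:id1}, the $\epsilon$-fair rules are exactly those that come from a balanced $u$, and then $D(\phi)=-\epsilon u(\circ)$.

\paragraph{Proof of (i).}
By \eqref{eq:id3}, $\cM$ is continuous, convex and tends to infinity with $|\beta|$, so it has a minimizer. By dominated convergence, its derivatives in the directions $\pm1$ are $\mu(Z=\beta)\pm\big(\mu(Z<\beta)-\mu(Z>\beta)\big)$. Thus $\beta^*$ is a minimizer exactly when it is a median:
\[
|\mu(Z>\beta^*)-\mu(Z<\beta^*)|\le\mu(Z=\beta^*).
\]
Consequently there is $c\in[-1,1]$ for which
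\[
u^*=\sign(Z-\beta^*)+c\,\ind\{Z=\beta^*\}
\]
is balanced. By \eqref{eq:diff}, its rule is $\phi_{\beta^*,\omega}$ with $\omega_a=(1+s_ac)/2$. Its signed gap is $-\epsilon u^*(\circ)$, which lies in $I(\beta^*)$ because $Z(\circ)=0$.

\paragraph{Proof of (ii).}
Every balanced $u$ satisfies
\[
\int Zu\,d\mu=\int(Z-\beta^*)u\,d\mu\le\int|Z-\beta^*|\,d\mu.
\]
By \eqref{eq:id2} and \eqref{eq:id3}, every $\epsilon$-fair rule therefore has risk at least $1-\cM(\beta^*)$. A rule $\phi=\phi_{\beta^*,\omega}$ satisfying \eqref{eq:target} is $\epsilon$-fair, and its balanced $u$ gives equality. Indeed, $(Z-\beta^*)u=|Z-\beta^*|$ away from $\circ$ by \eqref{eq:diff}, while $\circ$ contributes $-\epsilon\beta^*u(\circ)=\beta^*D(\phi)=\epsilon|\beta^*|$.

\paragraph{Proof of (iii).}
With $d$, $e$, $q_a$ and $\omega^*$ as in \eqref{eq:omega}, condition \eqref{eq:target} reads
\[
d+q_1\omega_1-q_0\omega_0\in I(\beta^*).
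\]
Since $e$ is the point of this interval nearest to $d$, every solution has $q_1\omega_1\ge(e-d)_+$ and $q_0\omega_0\ge(d-e)_+$. A solution exists by (i). Hence $\omega^*$ is well defined, belongs to $[0,1]^2$, and lies below every solution in both coordinates. It is itself a solution, with signed gap $e$, so it is the only one of minimal norm. The same argument applies when $I(\beta^*)$ is replaced by a single attainable value. \qed

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

The function $\cM$ is continuous, and $\cM(\beta)\ge\max_k\beta_k-\min_k\beta_k+\epsilon\|\beta\|_1$. This gives a minimizer when $\epsilon>0$. When $\epsilon=0$, adding a constant to all coordinates leaves $\cM$ unchanged, so we may restrict to $\beta_1=0$, where the bound again tends to infinity with $\|\beta\|_1$.

Let $S$ be the set of vectors $y-D(\phi_\omega)$, where $y\in I(\beta^*)$ and each $\omega_a^J$ is any probability vector supported on $J$. It is compact and convex, being an affine image of a finite product of intervals and simplices. By dominated convergence, the one-sided derivative of $\cM$ at $\beta^*$ in a direction $v$ is
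\[
\sum_{a=0}^1\E_a\max_{k\in J(W,a)}(-s_av_k)+\max_{y\in I(\beta^*)}\langle v,y\rangle
=\max_{z\in S}\langle v,z\rangle.
\]
The equality holds because $y$ and the vectors $\omega_a^J$ can be optimized separately. Let $z^*$ be the point of $S$ nearest to the origin, so that $\langle z^*,z\rangle\ge\|z^*\|_2^2$ on $S$. The derivative in the direction $-z^*$ is then $-\|z^*\|_2^2$. As $\beta^*$ is a minimizer, $z^*=0$. Thus $D(\phi_\omega)\in I(\beta^*)$ for some $\omega$.

Finally, every $\epsilon$-fair rule satisfies
\[
1-\cR(\phi)=\sum_{a=0}^1\E_a\sum_k\phi_kh_k^{\beta^*}+\langle\beta^*,D(\phi)\rangle\le\cM(\beta^*).
\]
A rule $\phi_\omega$ with $D(\phi_\omega)\in I(\beta^*)$ is $\epsilon$-fair, is supported on the maximizers of $h_k^{\beta^*}$, and has $\langle\beta^*,D(\phi_\omega)\rangle=\epsilon\|\beta^*\|_1$. It attains equality and is therefore optimal. \qed

\end{document}
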